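\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\More}{\mathsf{More}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{The Cost of One More Shortest Path with Ordinal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\subsection*{Abstract}
We study the ordinal shortest path problem of Sch\"afer, Dietz, Fr\"ohlich, Ruzika and Figueira in acyclic graphs with \(n\) nodes and \(m\) arcs, without their assumption that the number of ordinal levels is fixed. We ask what it costs to find one more non-dominated path vector once \(r\) of them are known. For every fixed \(r\ge2\), time \(\mathcal{O}(mn^{2r-1})\) suffices. We prove three lower bounds with the same factor \(n^2\) per vector. First, a labeling algorithm without look-ahead needs \(\Theta(n^{2r-1})\) labels at a node in the worst case. Second, monotone circuits that detect a further vector can require \(n^{2r-1-\varepsilon}\) gates, for every \(\varepsilon>0\). Third, any algorithm that detects one in time \(\mathcal{O}(n^{2r-1-\varepsilon})\), even in planar graphs, would beat exhaustive search for the satisfiability of general Boolean formulas by an exponential factor. For partially ordered scales of fixed width \(w\), the same results hold with exponent \((w+1)r-1\).

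\medskip
\noindent\emph{Keywords: Ordinal shortest path problem, Non-dominance, Output-sensitive complexity, Labeling algorithms, Lower bounds}
\end{abstract}

\section{Introduction}

When the segments of a route are rated as ``good'', ``moderate'' or ``poor'', the ratings cannot be added up. In \cite{source}, the authors therefore compare paths in an acyclic graph by their sorted vectors of ordinal levels. For \(K\) levels, they bound the number of such vectors by \(\mathcal{O}(n^K)\) and compute all non-dominated ones in time \(n^{\mathcal{O}(K)}\). For a fine scale, e.g., a complete ranking of the streets, these bounds give no useful guarantee. On the other hand, a decision maker may only want a handful of efficient routes, and an instance may have no more than that. In this work, we determine how far the results of \cite{source} can be improved in this situation.

We show that \(K\) can be removed from the exponent: for fixed \(r\ge 2\), we find \(r+1\) non-dominated vectors, or all of them if there are fewer, in time \(\mathcal{O}(mn^{2r-1})\). Our main results are lower bounds with the exponent \(2r-1\). They are unconditional for the number of labels kept without look-ahead (Theorem~\ref{thm:labels}) and for monotone circuits (Theorem~\ref{thm:monotone}). For arbitrary algorithms, the bound is a reduction from formula satisfiability (Theorem~\ref{thm:time}). The label bound is tight up to a constant factor. Between the two exponents for the running time there remains a gap of one on planar graphs, and of two in general, independently of \(r\).

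Several earlier results are close to ours. In \cite{kss}, ordinal problems are transformed into multiobjective problems with one objective per level. On paths of equal length, their dominance relation agrees with that of \cite{source}, so our lower bounds for linear scales apply to both models. Partially ordered arcs are considered in \cite{bs}. In \cite{bemm}, the authors show that it is NP-hard to decide whether a biobjective shortest path instance with binary encoded costs has more than two non-dominated points. With ordinal weights, in contrast, every fixed number of points is tractable. We borrow their device of adding paths that dominate all unwanted solutions. Searching for a new point by choosing, for each known point, a criterion in which to beat it goes back at least to \cite{kh}.

In \cite{abhs}, the average-free sets of \cite{behrend} are used to prove lower bounds for subset sum and bicriteria paths, and in \cite{bdw} these bounds are extended to several constraints. There, each constraint with numbers up to \(n\) contributes one factor \(n\). We use this technique for one of our two factors. The other factor is specific to ordinal scales and is the new part of the construction: the \emph{level at which} a path beats a known vector can store as much information as the \emph{number of arcs} that is compared there. Both can be used at once in a graph of almost linear size.

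The bounds in \cite{abhs,bdw} assume versions of the exponential time hypothesis. Refutations of that hypothesis were announced in 2026 (cf.\ \cite{after}), and we do not use it. Following \cite{ahvw}, we reduce from general Boolean formulas instead. We know of no algorithm that decides satisfiability of such formulas, with \(N\) variables and size \(q\), in time \(2^{(1-\delta)N}q^{\mathcal{O}(1)}\) for some \(\delta>0\).

The paper is organized as follows. In Section~\ref{sec:prelim}, we describe ordinal dominance by counting arcs. In Section~\ref{sec:problem}, we state the problem and bound the number of labels from above. Section~\ref{sec:algorithm} contains the algorithm. In Section~\ref{sec:lower}, we prove the lower bounds and transfer the bound on the running time to grid graphs. Section~\ref{sec:conclusion} closes with an open question.

\section{Preliminaries on Ordinal Dominance}\label{sec:prelim}

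Let \(G=(V,E)\) be a connected acyclic digraph without parallel arcs, with \(n\) nodes, \(m\) arcs, a source \(s\) and a sink \(t\ne s\). Each arc has a level from a partially ordered \emph{scale} \((\C,\le)\), in which smaller levels are better. The scale is given by its Hasse diagram, and each of its \(K\) levels occurs on some arc. We put \(\kappa=\min\{K,n\}\). The \emph{width} of \(\C\) is the largest number of pairwise incomparable levels. The setting of \cite{source} is that of a \emph{linear} scale, i.e., of width one.

A \emph{vector} is a non-empty multiset of levels. We use the same letter for a path and for the vector of its levels. We write \(|P|\) for the number of entries of \(P\) and \(P+Q\) for the multiset union.

\begin{definition}[Cut]
A \emph{cut} is a set \(D\subseteq\C\) such that \(x\le y\in D\) implies \(x\in D\). By \(a_D(P)\) and \(b_D(P)\), we denote the number of entries of \(P\) inside and outside of \(D\), respectively.
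\end{definition}

\begin{definition}[Ordinal dominance]\label{def:dom}
We write \(P\preceq_D Q\) if
\[
a_D(Q)=0,\quad\text{or}\quad b_D(P)=0,\quad\text{or}\quad
\bigl(a_D(P)\ge a_D(Q)\text{ and }b_D(P)\le b_D(Q)\bigr).
\]
We say that \(P\) \emph{dominates} \(Q\), written \(P\preceq Q\), if \(P\preceq_D Q\) for every cut \(D\).
\end{definition}

In particular,
\begin{equation}\label{eq:equal}
\text{if }|P|=|Q|,\text{ then}\quad P\preceq Q\iff a_D(P)\ge a_D(Q)\text{ for all cuts }D.
\end{equation}
In \cite{source}, \(P\) dominates \(Q\) if the \(\ell\) worst entries of \(P\) are, in sorted order, componentwise at most the \(\ell\) best entries of \(Q\), where \(\ell=\min\{|P|,|Q|\}\).

\begin{lemma}[Linear scales]
For a linear scale, the two definitions agree.
\end{lemma}
\begin{proof}
Two sorted vectors \(x,y\) of equal length satisfy \(x\le y\) componentwise if and only if \(a_D(x)\ge a_D(y)\) for all cuts \(D\).

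If \(|P|\le|Q|\), the condition of \cite{source} at \(D\) thus reads \(a_D(P)\ge\min\{a_D(Q),|P|\}\), i.e., \(b_D(P)=0\) or \(a_D(P)\ge a_D(Q)\). The last inequality follows from \(a_D(Q)=0\) and implies \(b_D(P)\le b_D(Q)\). Hence the condition is \(P\preceq_D Q\).

If \(|P|\ge|Q|\), it reads \(\min\{b_D(P),|Q|\}\le b_D(Q)\), i.e., \(a_D(Q)=0\) or \(b_D(P)\le b_D(Q)\). The last inequality follows from \(b_D(P)=0\) and implies \(a_D(P)\ge a_D(Q)\). Again, this is \(P\preceq_D Q\).
\end{proof}

We number the levels from \(1\) to \(K\) along a linear extension of \(\C\), and denote by \(\mu(P)\) the arithmetic mean of the numbers of the entries of \(P\).

\begin{lemma}[Preorder and mean]\label{lem:mean}\mbox{}
\begin{itemize}
\item[1)] Every relation \(\preceq_D\), and hence \(\preceq\), is a preorder.
\item[2)] If \(P\preceq Q\), then \(\mu(P)\le\mu(Q)\). If equality holds, then also \(Q\preceq P\), and either \(P=Q\) or all entries of \(P\) and \(Q\) are the same level.
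\end{itemize}
\end{lemma}
\begin{proof}
1) Reflexivity is clear. Let \(P\preceq_D Q\preceq_D R\). We may assume \(b_D(P)>0\) and \(a_D(R)>0\). Since \(Q\) is non-empty, the first relation gives \(b_D(Q)>0\). The second then gives \(a_D(Q)\ge a_D(R)>0\) and \(b_D(Q)\le b_D(R)\). Now the first gives \(a_D(P)\ge a_D(Q)\) and \(b_D(P)\le b_D(Q)\), so \(P\preceq_D R\).

2) In each of the three cases of Definition~\ref{def:dom}, we have \(b_D(P)/|P|\le b_D(Q)/|Q|\). Suppose the two fractions are equal. If their value is \(0\) or \(1\), then \(Q\preceq_D P\). Otherwise the third case applies, and both of its inequalities are equalities. Then \(Q\preceq_D P\) and \(|P|=|Q|\).

Let \(D_k\) be the cut formed by the first \(k\) levels. Then \(\mu(P)=\sum_{k=0}^{K-1}b_{D_k}(P)/|P|\le\mu(Q)\). If equality holds, every level has the same relative frequency in \(P\) as in \(Q\). The fractions then agree for all cuts, so \(Q\preceq P\). If two different levels occur, some fraction lies strictly between \(0\) and \(1\), so \(|P|=|Q|\) and \(P=Q\).
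\end{proof}

\begin{definition}[Efficiency]
An \(s\)-\(t\)-path \(P\) is \emph{efficient}, and its vector is \emph{non-dominated}, if every \(s\)-\(t\)-path \(Q\) with \(Q\preceq P\) also satisfies \(P\preceq Q\). Vectors that dominate each other are called \emph{equivalent} and are counted once.
\end{definition}

This is the test used by Algorithm~1 of \cite{source}. By Lemma~\ref{lem:mean}, the convention on equivalent vectors only affects constant vectors such as \((1)\) and \((1,1)\). It plays no role in the lower bounds, where all \(s\)-\(t\)-paths have equal length.

\begin{remark}
By Lemma~\ref{lem:mean}, a path that minimizes \(\mu\) is efficient. We use this in place of the lexicographic rule \((\mathsf{LexMax})\) of \cite{source}, which can fail for paths of different lengths: it prefers \((1,2)\) to \((1)\), although \((1)\) strictly dominates \((1,2)\).
\end{remark}

\section{Problem Formulation}\label{sec:problem}

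We want to find \(r+1\) non-dominated vectors, or all of them if there are fewer. The corresponding decision problem is
\begin{equation*}\tag{\(\More_r\)}
\text{Does the instance have more than \(r\) non-dominated vectors?}
\end{equation*}

\begin{assumption}
The scale has width at most \(w\). Unless stated otherwise, \(r,w\ge1\) are fixed, and hidden constants may depend on them. The number \(K\) is part of the input. We write
\[
\eta=(w+1)r-1,
\]
so that \(\eta=2r-1\) for linear scales.
\end{assumption}

We say that \(P\) \emph{escapes \(Q\) at \(D\)} if \(Q\preceq_D P\) fails, i.e., if
\begin{equation}\label{eq:escape}
a_D(P)>0,\quad b_D(Q)>0,\quad\text{and}\quad
\bigl(a_D(P)>a_D(Q)\text{ or }b_D(P)<b_D(Q)\bigr).
\end{equation}
It \emph{escapes} \(Q\) if it does so at some cut, i.e., if \(Q\) does not dominate \(P\).

\begin{definition}[Test]
A cut is \emph{relevant} for \(Q\) if it has the form \(\{x\in\C: x\not\ge y\text{ for all }y\in A\}\) for a non-empty set \(A\) of at most \(w\) levels of \(Q\). A \emph{test} for \(Q_1,\dots,Q_r\) chooses, for each \(i\), a cut \(D_i\) that is relevant for \(Q_i\) and a function \(g_i\in\{a_{D_i},-b_{D_i}\}\). A vector \(P\) \emph{passes} the test if \(a_{D_i}(P)>0\) and \(g_i(P)>g_i(Q_i)\) for all \(i\).
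\end{definition}

\begin{lemma}[Number of tests]\label{lem:tests}
Let \(Q_1,\dots,Q_r\) have fewer than \(n\) entries each. There are at most \((2\kappa^w)^r\) tests, and a vector escapes all \(Q_i\) if and only if it passes one of them.
\end{lemma}
\begin{proof}
Each \(Q_i\) contains at most \(\kappa\) different levels, so it has at most \(\kappa^w\) relevant cuts. A relevant cut satisfies \(b_{D_i}(Q_i)>0\). By \eqref{eq:escape}, a vector that passes a test therefore escapes each \(Q_i\) at \(D_i\).

Conversely, let \(P\) escape \(Q\) at \(D\). Let \(A\) consist of the minimal ones among the levels of \(Q\) outside of \(D\). Then \(1\le|A|\le w\). The relevant cut \(D'\) defined by \(A\) contains \(D\), and it contains the same entries of \(Q\) as \(D\) does. Replacing \(D\) by \(D'\) does not decrease \(a_D(P)\) and does not increase \(b_D(P)\). Thus, \eqref{eq:escape} holds for \(D'\). Doing this for every \(Q_i\) yields a test that \(P\) passes.
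\end{proof}

A labeling algorithm stores a set of \(s\)-\(v\)-paths at each node \(v\). We say that it has \emph{no look-ahead} if it selects them knowing only the \(s\)-\(v\)-paths and the vectors \(Q_1,\dots,Q_r\) found so far. It must then be prepared for every continuation beyond \(v\).

\begin{definition}[Sufficient label set]
A set \(\mathcal{L}\) of \(s\)-\(v\)-paths, \(v\ne s\), is \emph{sufficient} for \(Q_1,\dots,Q_r\) if the following holds for every multiset \(W\) of levels. If \(P+W\) escapes all \(Q_i\) for some \(s\)-\(v\)-path \(P\), then it does so for some \(P\in\mathcal{L}\).
\end{definition}

\begin{theorem}[Upper bound on the number of labels]\label{thm:upper}
For every node \(v\ne s\) and all vectors \(Q_1,\dots,Q_r\) with fewer than \(n\) entries each, there is a sufficient label set of size at most \(4^r\kappa^{wr}n^{r-1}\le 4^rn^{\eta}\).
\end{theorem}
\begin{proof}
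Fix a test. The \emph{signature} of a path \(P\) consists of the values \(g_1(P),\dots,g_{r-1}(P)\) and of \(r\) bits that record whether \(a_{D_i}(P)>0\). There are at most \(2^rn^{r-1}\) signatures. For each one that occurs, keep an \(s\)-\(v\)-path with the largest value of \(g_r\). The functions \(g_i\) and \(a_{D_i}\) are additive. Hence, if \(P+W\) passes the test, it still does when \(P\) is replaced by the path kept for its signature. By Lemma~\ref{lem:tests}, the union over all tests is sufficient and has the stated size.
\end{proof}

\section{Labeling Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg} finds each new vector in two steps. It first looks for a test that some path passes. This path need not be efficient, so it then minimizes the mean over all paths that escape at the cuts of this test.

\begin{algorithm}[h]
\caption{Finding \(r+1\) non-dominated vectors}\label{alg}
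\begin{algorithmic}[1]
\State Let \(Q_1\) be an \(s\)-\(t\)-path that minimizes \(\mu\); stop if there is no \(s\)-\(t\)-path
\For{\(k=1,\dots,r\)}
  \If{no \(s\)-\(t\)-path passes any test for \(Q_1,\dots,Q_k\)}\label{line:test}
    \State \Return \(Q_1,\dots,Q_k\)
  \EndIf
  \State Let \(D_1,\dots,D_k\) be the cuts of one test that is passed
  \State Let \(Q_{k+1}\) minimize \(\mu\) over the \(s\)-\(t\)-paths that escape \(Q_i\) at \(D_i\) for all \(i\le k\)\label{line:mean}
\EndFor
\State \Return \(Q_1,\dots,Q_{r+1}\)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]
Algorithm~\ref{alg} returns pairwise inequivalent efficient paths. If it returns fewer than \(r+1\), then every efficient path is equivalent to one of them.
\end{theorem}
\begin{proof}
The path \(Q_1\) is efficient by Lemma~\ref{lem:mean}. Let \(P\) be an \(s\)-\(t\)-path with \(P\preceq Q_{k+1}\). Since \(\preceq_{D_i}\) is transitive, \(P\) also escapes \(Q_i\) at \(D_i\) for all \(i\le k\). Thus \(\mu(P)\ge\mu(Q_{k+1})\), and Lemma~\ref{lem:mean} gives \(Q_{k+1}\preceq P\). So \(Q_{k+1}\) is efficient, and no earlier \(Q_i\) dominates it. If the algorithm stops early, then by Lemma~\ref{lem:tests} every path is dominated by some \(Q_i\). An efficient path is then equivalent to that \(Q_i\).
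\end{proof}

\begin{theorem}[Running time]\label{thm:alg}
Algorithm~\ref{alg} runs in time \(\mathcal{O}\bigl(m(\kappa^{wr}n^{r-1}+n^{r+1})\bigr)\). If \(wr\ge2\), this is \(\mathcal{O}(mn^{\eta})\).
\end{theorem}
\begin{proof}
The Hasse diagram has at most \(wK\le wm\) arcs, so the cuts of a test are computed in time \(\mathcal{O}(m)\). When a path is extended by an arc, its new signature depends only on its old signature and on the arc. We can therefore compute the largest value of \(g_k\) for every node and signature in topological order, in time \(\mathcal{O}(mn^{k-1})\). The values at \(t\) show whether the test is passed. Hence, \texttt{line~\ref{line:test}} takes time \(\mathcal{O}(m\kappa^{wk}n^{k-1})\).

For \texttt{line~\ref{line:mean}}, we compute the smallest sum of level numbers for every node and every value of \((|P|,a_{D_1}(P),\dots,a_{D_k}(P))\). This tuple determines whether \(P\) escapes each \(Q_i\) at \(D_i\), and together with the sum it determines \(\mu(P)\). This takes time \(\mathcal{O}(mn^{k+1})\), and \texttt{line~1} is the case \(k=0\). Finally, \(r+1\le\eta\) if \(wr\ge2\).
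\end{proof}

\section{Lower Bounds}\label{sec:lower}

Algorithm~\ref{alg} pays for the choice of the cuts and, separately, for the counters. We now construct instances in which both carry independent information.

\subsection{Tents, Shifts and Guards}

In this subsection, \(r,w,q,J,H\ge1\) and \(\rho\ge0\) are arbitrary integers with \(qwJ\ge3\). The scale consists of a best level \(0\), followed by blocks \(\B_1<\dots<\B_r\). Block \(\B_i\) has a best level \(\bot_i\) and a worst level \(\top_i\). Between them lie \(w\) mutually incomparable chains
\[
(i,c,1)<(i,c,2)<\dots<(i,c,J),\qquad c=1,\dots,w.
\]
The scale has width \(w\) and \(1+r(wJ+2)\) levels.

\begin{definition}[Tents and shifts]\mbox{}
\begin{itemize}
\item[1)] For \(0\le z\le J\), the \emph{tent} \(T_{i,c}(z)\) contains each of \((i,c,1),\dots,(i,c,z)\) twice, and each of \(\bot_i,\top_i\) exactly \(J-z\) times.
\item[2)] For \(i<r\) and \(0\le x\le U\), the \emph{shift} \(S_i(x,U)\) contains each of \(\bot_i,\top_r\) exactly \(x\) times, and each of \(\top_i,\bot_r\) exactly \(U-x\) times.
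\end{itemize}
\end{definition}

Note that \(S_i(x,U)+S_i(x',U')=S_i(x+x',U+U')\).

\begin{definition}[Regular and balanced vectors]
A vector is \emph{regular} if it consists of \(\rho\) entries of level \(0\) together with
\[
\sum_{i=1}^r\sum_{c=1}^w\sum_{p=1}^q T_{i,c}(z_{i,c,p})+\sum_{i=1}^{r-1}S_i(x_i,2H).
\]
It is \emph{balanced} if \(z_{i,c,1}=\dots=z_{i,c,q}\) for all \(i,c\), and \(x_i=H\) for all \(i<r\).
\end{definition}

Put \(H_i=H\) for \(i<r\) and \(H_r=(r-1)H\). Every regular vector has exactly \(M_i=2(qwJ+H_i)\) entries in \(\B_i\).

\begin{definition}[Guards]
For \(1\le i\le r\), the \emph{guard} \(Y_i\) contains
\begin{itemize}
\item[1)] the level \(0\) exactly \(\rho\) times, and \(\bot_k\) exactly \(M_k\) times for every \(k\ne i\),
\item[2)] \(\bot_i\) exactly \(qwJ+H_i-1\) times, every level \((i,c,u)\) exactly \(q\) times, and \(\top_i\) exactly \(H_i+1\) times.
\end{itemize}
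\end{definition}

In every block, a guard has as many entries as a regular vector. In particular, all these vectors have the same length, and \eqref{eq:equal} applies.

\begin{lemma}[Guards detect balance]\label{lem:guards}\mbox{}
\begin{itemize}
\item[1)] A regular vector escapes all guards if and only if it is balanced.
\item[2)] No guard is dominated by a regular vector or by another guard.
\end{itemize}
Consequently, an instance whose path vectors are the \(r\) guards and some regular vectors has exactly \(r\) non-dominated vectors if no path is balanced, and more than \(r\) otherwise.
\end{lemma}
\begin{proof}
At a cut that splits no block, all the vectors have the same count. A cut that splits \(\B_i\) consists of all levels up to \(\bot_i\) and the first \(j_c\) levels of each chain \(c\) of \(\B_i\), for some \(j\in\{0,\dots,J\}^w\). We denote it by \(D(i,j)\). The number of entries of \(T_{i,c}(z)\) in \(D(i,j)\) is
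\[
J-z+2\min\{j_c,z\}=J+j_c-|j_c-z|.
\]
Let \(P\) be regular, and put \(x_r=\sum_{i<r}(2H-x_i)\). For every \(i\le r\), the shifts contribute exactly \(x_i\) entries \(\bot_i\), and
\begin{equation}\label{eq:sum}
\sum_{i=1}^r(x_i-H_i)=0.
\end{equation}
Let \(\Delta_i(j)=\sum_{c,p}|j_c-z_{i,c,p}|\). Within \(\B_i\), the cut \(D(i,j)\) contains \(x_i+qwJ+q\sum_cj_c-\Delta_i(j)\) entries of \(P\) and \(qwJ+H_i-1+q\sum_cj_c\) entries of \(Y_i\). Therefore,
\begin{equation}\label{eq:diff}
a_{D(i,j)}(P)-a_{D(i,j)}(Y_i)=1+x_i-H_i-\Delta_i(j).
\end{equation}

1) For \(k\ne i\), all entries of \(Y_i\) in \(\B_k\) equal \(\bot_k\), so \(P\) cannot escape \(Y_i\) at a cut that splits \(\B_k\). By \eqref{eq:diff}, \(P\) thus escapes \(Y_i\) if and only if
\[
x_i-H_i\ge\min_j\Delta_i(j).
\]
The right-hand sides are non-negative, and the left-hand sides sum to zero by \eqref{eq:sum}. So all \(r\) inequalities hold if and only if both sides vanish for every \(i\). This means that \(P\) is balanced.

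2) Let \(r\ge2\) and \(k\ne i\). Both \(Y_k\) and \(P\) have entries in \(\B_k\) other than \(\bot_k\). Hence, they have fewer entries in \(D(k,(0,\dots,0))\) than \(Y_i\) and do not dominate it. For \(r=1\), we have \(x_1=H_1=0\) and \(\Delta_1(0,\dots,0)+\Delta_1(J,\dots,J)=qwJ\ge3\). So \eqref{eq:diff} is negative at one of these two cuts.

By 2), the guards are \(r\) different non-dominated vectors. By 1) and 2), every unbalanced regular path is strictly dominated by a guard. A balanced path is dominated by some efficient path, which by 1) is not a guard.
\end{proof}

\begin{example}
Let \(r=w=1\), \(q=J=2\) and \(\rho=0\), and write the block as \(\bot<1<2<\top\). The tents are \((\bot,\bot,\top,\top)\), \((\bot,1,1,\top)\) and \((1,1,2,2)\). Their counts at the three cuts that split the block are \((2,2,2)\), \((1,3,3)\) and \((0,2,4)\). The guard has counts \((3,5,7)\). Two equal tents give \((4,4,4)\), \((2,6,6)\) or \((0,4,8)\), and each of these exceeds the guard at its own cut. Two different tents give \((3,5,5)\), \((2,4,6)\) or \((1,5,7)\) and are dominated.
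\end{example}

A choice among tents or shifts can be offered by a small graph.

\begin{definition}[Ladder]
A \emph{ladder} of size \(U\) with rung set \(Z\subseteq\{0,\dots,U\}\) has two disjoint directed paths, called rows, each with \(U\) consecutive pairs of arcs. For each \(z\in Z\), an arc of level \(0\) leads from the node after \(z\) pairs on the first row to the node after \(z\) pairs on the second row. The source is the start of the first row, and the sink is the end of the second row.
\begin{itemize}
\item[1)] In a \emph{tent ladder} for \((i,c)\), we have \(U=J\). Both arcs of pair \(u\) on the first row have level \((i,c,u)\). Every pair on the second row has levels \(\bot_i,\top_i\).
\item[2)] In a \emph{shift ladder} for \(i<r\), every pair on the first row has levels \(\bot_i,\top_r\). Every pair on the second row has levels \(\top_i,\bot_r\).
\end{itemize}
\end{definition}

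A ladder has \(4U+2\) nodes and one source-sink path for each \(z\in Z\). Apart from one entry \(0\), the vector of this path is \(T_{i,c}(z)\) or \(S_i(z,U)\), respectively. We combine ladders and single paths \emph{in series}, by identifying a sink with the next source, and \emph{in parallel}, by identifying the sources and identifying the sinks. The resulting graphs are acyclic and planar, since both terminals can be kept on the outer face.

\subsection{Number of Labels}

\begin{theorem}[Lower bound on the number of labels]\label{thm:labels}
For all sufficiently large \(n\) and \(K\), there is a planar instance with at most \(n\) nodes and a scale of width \(w\) with at most \(K\) levels, together with a node \(v\) and efficient paths \(Q_1,\dots,Q_r\), such that every sufficient label set at \(v\) has size
\[
\Omega\bigl(\min\{K,n\}^{wr}\,n^{r-1}\bigr).
\]
This holds even if only those continuations are considered for which the instance has at most \(n\) nodes and exactly \(r+1\) non-dominated vectors.
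\end{theorem}
\begin{proof}
Let \(q=2\), \(\rho=\eta\), \(J=\lfloor\gamma\min\{K,n\}\rfloor\) and \(H=\lfloor\gamma n\rfloor\), where \(\gamma>0\) is a small constant. Between \(s\) and \(v\), put in series one tent ladder for each \((i,c)\) and one shift ladder of size \(H\) for each \(i<r\), all with full rung sets. There are \((J+1)^{wr}(H+1)^{r-1}\) paths \(P(z,x)\) from \(s\) to \(v\), indexed by their rungs \(z=(z_{i,c})\) and \(x=(x_i)\).

Given \((z,x)\), attach a single \(v\)-\(t\)-path with vector
\[
W(z,x)=\sum_{i,c}T_{i,c}(z_{i,c})+\sum_{i<r}S_i(H-x_i,H),
\]
and add \(s\)-\(t\)-paths \(Q_i=Y_i\) in parallel. For small \(\gamma\), the bounds on nodes and levels hold. Only the \(v\)-\(t\)-path depends on \((z,x)\).

Each vector \(P(z',x')+W(z,x)\) is regular, and it is balanced if and only if \((z',x')=(z,x)\). By Lemma~\ref{lem:guards}, the instance has exactly \(r+1\) non-dominated vectors, and \(P(z,x)\) is the only path whose continuation escapes all \(Q_i\). Since \((z,x)\) was arbitrary, a sufficient label set contains every \(s\)-\(v\)-path.
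\end{proof}

Thus, Theorem~\ref{thm:upper} is tight up to a constant factor in both \(n\) and \(K\).

\subsection{Running Time}

By a \emph{formula}, we mean a Boolean formula with binary gates \(\wedge,\vee\) and with literals at its leaves. Its size \(|\varphi|\) is the number of leaves. We let a path guess an assignment once for every leaf, and we let the guards check that all guesses agree. Tents do this directly. For shifts, we need the following form of Behrend's construction \cite{behrend} (cf.\ \cite{abhs}).

\begin{lemma}[Average-free encoding]\label{lem:behrend}
Let \(L,d,q\ge1\) be integers, \(B=2^{\lceil L/d\rceil}\) and \(X=dq^dB^{d+2}\). There is an explicit map \(\beta\colon\{0,\dots,2^L-1\}\to\{0,\dots,X\}\) such that
\[
\beta(z_1)+\dots+\beta(z_q)=q\beta(z_0)\iff z_1=\dots=z_q=z_0.
\]
\end{lemma}
\begin{proof}
Let \(\hat z\in\{0,\dots,B-1\}^d\) be the vector of base-\(B\) digits of \(z\), and put
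\[
\beta(z)=\sum_{k=1}^d\hat z^{(k)}(qB)^{k-1}+(qB)^d\|\hat z\|_2^2\le X.
\]
When \(q\) such numbers are added in base \(qB\), no carry occurs in the lowest \(d\) positions. The equation therefore gives \(\sum_p\hat z_p=q\hat z_0\) and \(\sum_p\|\hat z_p\|_2^2=q\|\hat z_0\|_2^2\). It follows that \(\sum_p\|\hat z_p-\hat z_0\|_2^2=0\). The converse is clear.
\end{proof}

\begin{lemma}[Reduction]\label{lem:reduction}
Let \(r,w,L,d\ge1\) be arbitrary integers, let \(\varphi\) be a formula of size \(q\ge3\) in at most \(\eta L\) variables, and let \(X\) be as in Lemma~\ref{lem:behrend}. There is a planar instance with a scale of width \(w\) and \(\mathcal{O}(r^2wq^2X)\) nodes, with an absolute hidden constant, in which all \(s\)-\(t\)-paths have equal length. It has exactly \(r\) non-dominated vectors if \(\varphi\) is unsatisfiable, and more than \(r\) otherwise. It can be built in time linear in its size, up to logarithmic factors.
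\end{lemma}
\begin{proof}
Let \(J=2^L-1\le X\). After adding unused variables, split the variables into \(\eta=wr+(r-1)\) \emph{registers} of \(L\) bits, one for each pair \((i,c)\) and one for each \(i<r\). An assignment gives every register a value in \(\{0,\dots,J\}\).

A \emph{reader} is a series of \(\eta\) ladders, one per register. For register \((i,c)\), it has a tent ladder in which rung \(z\) represents the value \(z\). For register \(i\), it has a shift ladder of size \(X\) in which rung \(\beta(z)\) represents the value \(z\). A \emph{free} reader has the rungs for all values. In the reader of a literal, we omit the rungs of those values of the literal's register that make the literal false. A path through a reader thus reads one assignment.

We define a graph \(G(\psi)\) for every subformula \(\psi\):
\begin{itemize}
\item[1)] For a literal, it is the reader of the literal.
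\item[2)] \(G(\psi_1\wedge\psi_2)\) is \(G(\psi_1)\) and \(G(\psi_2)\) in series.
\item[3)] \(G(\psi_1\vee\psi_2)\) has two parallel branches. One is \(G(\psi_1)\) followed by \(|\psi_2|\) free readers, and the other is \(G(\psi_2)\) followed by \(|\psi_1|\) free readers.
\end{itemize}
By induction, \(G(\psi)\) has at most \(|\psi|^2\) readers, and each path through it crosses exactly \(|\psi|\) of them. Also by induction, an assignment \(\alpha\) satisfies \(\psi\) if and only if some path through \(G(\psi)\) reads \(\alpha\) in every reader that it crosses.

To \(G(\varphi)\), we append in series one shift ladder of size \(qX\) for each \(i<r\), with rung set \(\{qX-q\beta(z):0\le z\le J\}\). We call the result the \emph{core}. Its paths are regular, with \(H=qX\) and \(\rho=q\eta+r-1\). If a path reads the values \(z_1,\dots,z_q\) in register \(i\) and finally takes the rung of \(z_0\), then
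\[
x_i=H+\sum_{p=1}^q\beta(z_p)-q\beta(z_0).
\]
By Lemma~\ref{lem:behrend}, a path is balanced if and only if it reads the same assignment \(q\) times and its final rungs match this assignment. Such a path exists if and only if \(\varphi\) is satisfiable.

We add the \(r\) guards as paths parallel to the core and apply Lemma~\ref{lem:guards}. Each reader has \(\mathcal{O}(rwX)\) nodes, the final ladders have \(\mathcal{O}(rqX)\) nodes, and each guard has \(\mathcal{O}(qrwX)\) nodes. This gives the bound on the size.
\end{proof}

\begin{theorem}[Lower bound on the running time]\label{thm:time}
Let \(wr\ge2\) and \(\varepsilon>0\). Suppose that \(\More_r\) can be decided in time \(\mathcal{O}(n^{\eta-\varepsilon})\) on planar instances with a scale of width \(w\) in which all \(s\)-\(t\)-paths have equal length. Then there is a \(\delta>0\) such that satisfiability of formulas of size \(q\) in \(N\) variables can be decided in time \(2^{(1-\delta)N}q^{\mathcal{O}(1)}\).
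\end{theorem}
\begin{proof}
We have \(\eta\ge2\), and we may assume \(\varepsilon\le1/2\) and \(q\ge3\). Choose a constant \(d\) such that
\[
1-\delta:=(1+2/d)(1-\varepsilon/\eta)<1.
\]
Lemma~\ref{lem:reduction} with \(L=\lceil N/\eta\rceil\) yields an instance with \(n=\mathcal{O}\bigl(q^{d+2}\,2^{(1+2/d)N/\eta}\bigr)\) nodes. Building and solving it takes time \(\mathcal{O}(n^{\eta-\varepsilon})\le2^{(1-\delta)N}q^{\mathcal{O}(1)}\).
\end{proof}

\begin{remark}\label{rem:timeout}
The same conclusion follows from an algorithm that always lists all non-dominated vectors and takes time \(\mathcal{O}(n^{\eta-\varepsilon})\) when there are at most \(r\). If it exceeds this bound, we stop it and answer ``yes''. The lower bound therefore concerns instances whose whole output consists of \(r\) vectors.
\end{remark}

Next, we apply the reduction to cliques. Let \(\Gamma\) be an undirected graph with \(\nu=2^\lambda\) vertices and at least one edge, and let \(k\ge3\). Take \(k\) groups \(y_1,\dots,y_k\) of \(\lambda\) variables, each encoding a vertex. The \emph{clique formula} of \(\Gamma\) is
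\begin{equation}\label{eq:clique}
\bigwedge_{1\le a<b\le k}\ \bigvee_{(u,v):\,\{u,v\}\in E(\Gamma)}\psi_{a,b,u,v},
\end{equation}
where \(\psi_{a,b,u,v}\) is the conjunction of the \(2\lambda\) literals that express \(y_a=u\) and \(y_b=v\). It has size at most \(k^2\nu^2\lambda\), and it is satisfiable if and only if \(\Gamma\) has a \(k\)-clique.

\begin{corollary}[Unbounded parameters]\mbox{}
\begin{itemize}
\item[1)] For linear scales, \(\More_r\) is W[1]-hard with parameter \(r\). Unless \(\mathrm{P}=\mathrm{NP}\), the non-dominated vectors cannot be listed in time polynomial in the size of input and output.
\item[2)] If every arc carries two levels from linear scales, and the pairs are ordered componentwise to form the scale \(\C\), then already \(\More_1\) is NP-hard.
\end{itemize}
\end{corollary}
\begin{proof}
1) Apply Lemma~\ref{lem:reduction} to \eqref{eq:clique} with \(w=d=1\), \(r=k\) and \(L=\lambda\). Since \(X=q\nu^3\), this is a polynomial time reduction from the clique problem that preserves the parameter. For the second claim, stop the listing algorithm as in Remark~\ref{rem:timeout}.

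2) Apply Lemma~\ref{lem:reduction} to a formula in \(N\) variables with \(r=L=d=1\) and \(w=N\). The instance has polynomial size. Its scale embeds into the componentwise order on pairs by \(0\mapsto(-1,-1)\), \(\bot_1\mapsto(0,0)\), \((1,c,1)\mapsto(c,N+1-c)\) and \(\top_1\mapsto(N+1,N+1)\).
\end{proof}

\subsection{Monotone Circuits}

Theorem~\ref{thm:labels} excludes look-ahead, and Theorem~\ref{thm:time} is conditional. The next bound is unconditional and puts no restriction on the order in which the graph is processed. A \emph{monotone circuit} consists of binary \(\wedge\) and \(\vee\) gates. We use the following theorem of Alon and Boppana \cite{ab}: for every fixed \(k\ge3\), a monotone circuit that decides from the edge indicators whether a graph on \(\nu\) vertices has a \(k\)-clique needs \(\Omega(\nu^k/\log^k\nu)\) gates.

For an instance from Lemma~\ref{lem:reduction}, let \(F\) be the following Boolean function, with one variable for each arc of the core. Its value is \(1\) if the selected arcs, together with the guards, form an instance with more than \(r\) non-dominated vectors. By Lemma~\ref{lem:guards}, this happens if and only if all arcs of some balanced path are selected. Hence, \(F\) is monotone.

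\begin{theorem}[Monotone circuit size]\label{thm:monotone}
Let \(wr\ge2\) and \(\varepsilon>0\). For infinitely many \(n\), there is a planar instance with \(n\) nodes and a scale of width \(w\) such that every monotone circuit for \(F\) has at least \(n^{\eta-\varepsilon}\) gates.
\end{theorem}
\begin{proof}
Fix \(d\) with \(\eta d/(d+5)>\eta-\varepsilon\). Put \(k=d(d+2)\eta\) and \(L=d(d+2)\lambda\), so that \(k\lambda=\eta L\). Apply Lemma~\ref{lem:reduction} to the clique formula of the complete graph on \(\nu=2^\lambda\) vertices. For large \(\nu\), we have \(q\le\nu^3\). Since \(B=\nu^{d+2}\),
\[
n=\mathcal{O}\bigl(q^{d+2}\nu^{(d+2)^2}\bigr)=\mathcal{O}\bigl(\nu^{(d+2)(d+5)}\bigr).
\]
The subgraphs \(G(\psi_{a,b,u,v})\) of the core are arc-disjoint. In a monotone circuit for \(F\), replace the variables of all arcs of \(G(\psi_{a,b,u,v})\) by the indicator of the edge \(\{u,v\}\) in an input graph \(\Gamma\). Set all other variables to \(1\).

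In the induction of Lemma~\ref{lem:reduction}, deleting the arcs of \(G(\psi)\) has the effect of replacing \(\psi\) by ``false''. Thus, a balanced path remains if and only if \(\Gamma\) has a \(k\)-clique. By \cite{ab}, the circuit has at least \(\nu^{k-o(1)}\ge n^{\eta d/(d+5)-o(1)}\) gates.
\end{proof}

\begin{remark}
Add \(g_r\) to the signature in the proof of Theorem~\ref{thm:alg}, and record only which signatures are reachable. With the guards as \(Q_1,\dots,Q_r\), the dynamic program becomes a monotone circuit for \(F\) with \(\mathcal{O}(mn^{\eta+1})=\mathcal{O}(n^{\eta+2})\) gates. In this model, the coefficient of \(r\) in the exponent is therefore exactly \(w+1\).
\end{remark}

\subsection{Acyclic Grid Graphs}

In the experiments of \cite{source}, grid instances are solved much faster than general ones. Here, a grid is a full rectangular grid with arcs directed up and to the right, with \(s\) in the lower left and \(t\) in the upper right corner. In the worst case, and with no restriction on the ratio of the sides, grids save at most the cost of one vector in our lower bound.

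\begin{corollary}[Grids]
Let \(wr\ge2\) and \(\varepsilon>0\). The conclusion of Theorem~\ref{thm:time} also holds if \(\More_{r+1}\) can be decided in time \(\mathcal{O}(n^{\eta-\varepsilon})\) on grids with a scale of width \(w\).
\end{corollary}
\begin{proof}
Add a worst level \(\infty\), and call its arcs \emph{blocked}. We draw the instance of Lemma~\ref{lem:reduction} in a grid, following its series and parallel compositions. All grid arcs not mentioned are blocked. A ladder of size \(U\) is drawn in \([0,2U]\times[0,1]\), and a guard is drawn as a single row.

Suppose two parts have been drawn with side lengths \((\ell_1,h_1)\) and \((\ell_2,h_2)\). In series, we place them corner to corner. In parallel, we take side lengths \((\ell_1+\ell_2+1,h_1+h_2+1)\) and place one part in the upper left and the other in the lower right corner. We join their terminals to the new source and sink by boundary arcs of level \(0\). The two routes meet only in the new terminals. At the very end, we compose the drawing in parallel with a single blocked arc. This creates a path \(Y_0\) with one blocked arc and with level \(0\) on all other arcs.

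If the original instance has \(n\) nodes, the grid has \(\mathcal{O}(n)\) columns and \(\mathcal{O}(q^2)\) rows. Its paths without blocked arcs correspond to the original paths, with additional entries \(0\). The number of additional entries is the same for all of them, because in each of the two graphs all \(s\)-\(t\)-paths have equal length. So dominance among these paths is unchanged.

By \eqref{eq:equal}, no path with a blocked arc dominates a path without one, and \(Y_0\) dominates every path with a blocked arc. A path without blocked arcs has at least two entries other than \(0\), so it does not dominate \(Y_0\). Hence, the grid has exactly one more non-dominated vector than the original instance. It has \(\mathcal{O}(q^2n)\) nodes, and the calculation in the proof of Theorem~\ref{thm:time} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that any fixed number of ordinally non-dominated path vectors can be found in polynomial time, however fine the linear scale is. Each further vector multiplies our running time by \(n^2\), and by \(n^{w+1}\) for a scale of fixed width \(w\). This rate of growth cannot be improved for labeling without look-ahead or for monotone circuits. For general algorithms, an improvement would give an exponential speed-up for formula satisfiability, even if it were restricted to grids.

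We have not determined the additive constant in the exponent of the running time. For linear scales, planar graphs and \(r\ge2\), the algorithm decides \(\More_r\) in time \(\mathcal{O}(n^{2r})\), whereas the conditional lower bound has exponent \(2r-1\). It would be interesting to know which of the two is correct.

\end{document}
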